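# When a Toeplitz-Plus-Hankel Matrix Has the Spectrum of Its Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a nonsymmetric Toeplitz matrix $T$ usually lie far from those of its circulant preconditioner, and $T-\lambda I$ is ill-conditioned whenever the generating function winds around $\lambda$. We ask what remains of this obstruction for the matrices $T+\varepsilon H$ of Ku and Kuo, with real rational generating functions $t$ and $h$. We assume that $t$ has simple finite critical values and does not map the unit circle into a line or circle, that the poles satisfy a condition which is automatic for banded matrices, and that $|h|$ lies outside an explicit two-parameter family. For all but finitely many $\varepsilon$ there are then two cases. If $H$ is not skew-centrosymmetric, the obstruction disappears, and $T+\varepsilon H$ has the same limiting eigenvalue distribution as its preconditioner. If $H$ is skew-centrosymmetric, a sign survives, which for small $\varepsilon$ is the parity of the winding number. At almost every $\lambda$ where this sign is negative, exactly one singular value decays exponentially. We determine its rate and the resulting eigenvalue distribution.

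## 1. Introduction.

Ku and Kuo [14] precondition an $N\times N$ Toeplitz-plus-Hankel matrix $A=T+H$ by $P=K_T+JK_H$, where $J$ is the reversal matrix and $K_T$, $K_H$ are circulants. Their nondegeneracy assumption [14, (4.2)] concerns $P$ alone. It asks that $|t|^2-|h|^2$ stay away from zero on the unit circle.

For $H=0$ this assumption says little about $A$, since the matrices $T$ have bounded inverses only if the winding number of $t$ also vanishes [5]. For the same reason, the eigenvalues of $K_T$ trace the curve of $t$, while those of $T$ typically collapse onto the arcs described by Schmidt and Spitzer [17] and Day [7]. The function $|t|^2-|h|^2$ is real and does not wind. Does the Hankel part remove the obstruction, or only hide it? In other words, when does $A$ share the spectrum of $P$?

We answer this for $T+\varepsilon H$ under the conditions (C1)–(C3) of §2, for all but finitely many $\varepsilon$.

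1. If $JHJ\ne-H$, the two matrices have the same limiting eigenvalue distribution. The resolvent of $T+\varepsilon H$ is bounded at all but finitely many points outside the limiting spectrum of $P$ (Theorem 1).
2. If $JHJ=-H$, the obstruction survives modulo two. The two distributions differ for small $\varepsilon$, and we compute the new one (Theorem 2).

Thus a deterministic Hankel term, however small, can have the effect that random noise is known to have [3]. It matters that $H$ is concentrated along the whole antidiagonal. For a Hankel term concentrated in a corner, the computations of Basor and Morrison [4] suggest that the Toeplitz arcs persist.

The closest mathematical results concern block Toeplitz matrices, since folding $A$ at its center gives a $2\times2$ block Toeplitz matrix with a corner perturbation. Widom [18] found the limiting spectrum in the banded case, assuming that a certain boundary coefficient has only finitely many zeros. Delvaux [8] showed that this hypothesis can fail. He verified it for Hessenberg matrices and for limiting curves with connected complement. Corner perturbations and singular blocks are treated in [12], [13]. Our matrices are not Hessenberg in general, and their curves enclose regions. Deciding whether the coefficient vanishes in those regions is the main difficulty.

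Both kinds of behavior are familiar in physics. The jump of the spectrum when two opposite chains are weakly coupled is the critical skin effect [15], and the surviving parity is the $\mathbb Z_2$ skin effect [16]. For the latter, Kawabata, Okuma and Sato [11] derived the equation of the limiting curves. Kaneshiro and Peters [10] derived, for banded symbols, the potential that appears as (5.1) below. These derivations assume that the leading term permitted by symmetry is actually present. We prove this along the prescribed line $T+\varepsilon H$, without perturbing $T$ or $H$. We also prove that, under our conditions, skew-centrosymmetry is the only source of degeneracy.

The method is to let a Galois group move the boundary coefficient from large $\lambda$, where it is plainly nonzero, to every other region. The group is found in the usual way, from transpositions and the absence of blocks (compare [9]).

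The conditions are stated in §2. In §3 the problem is reduced to a limit operator, which is analyzed in §4. The theorems are proved in §5 and applied to examples in §6.

## 2. Formulation of the problem.

Let $t(z)=\sum t_nz^n$ and $h(z)=\sum h_nz^n$ be rational functions with real coefficients and no poles on the unit circle $\mathbb T$. (The variable in [14] is $1/z$.) Write $\tilde f(z)=f(1/z)$ and $g=h\tilde h$. On $\mathbb T$ we have $\tilde t=\bar t$ and $g=|h|^2$. We assume throughout that $t\ne\tilde t$ and $h\neq0$. Put

$$A_N=T+\varepsilon H,\qquad P_N=K_T+\varepsilon JK_H,\qquad \varepsilon\in\mathbb C,$$

where $T_{ij}=t_{i-j}$ and $H_{ij}=h_{N+1-i-j}$. The circulants $K_T$ and $K_H$ are obtained by wrapping the coefficients with $|n|<N$ modulo $N$. The relation $JHJ=-H$ holds for all $N$ exactly when $h+\tilde h=0$.

Define

$$\Phi=\begin{bmatrix}t-\lambda&\varepsilon\tilde h\\ \varepsilon h&\tilde t-\lambda\end{bmatrix},\qquad D=\det\Phi=(t-\lambda)(\tilde t-\lambda)-\varepsilon^2g,\qquad \sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

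Then $\tilde\Phi=\sigma\Phi\sigma$ and $\tilde D=D$. At a point of $\mathbb T$, the determinant vanishes for

$$\lambda_\pm=\operatorname{Re}t\pm\sqrt{\varepsilon^2|h|^2-(\operatorname{Im}t)^2}.$$

Let $\Sigma$ be the set of all these values. Let $\mu$ be their distribution when the point of $\mathbb T$ and the sign are chosen uniformly. The set $\Sigma$ has zero area, and the logarithmic potential of $\mu$ is

$$U(\lambda)=\frac1{4\pi}\int_0^{2\pi}\log|D(e^{i\theta})|\,d\theta .$$

The assumption of Ku and Kuo, for large $N$, is that $0\notin\Sigma$.

Let $d$ be the degree of $t$. Poles and solutions are counted on the Riemann sphere. We use the following conditions.

**(C1)** For each $\lambda\in\mathbb C$, the equation $t(z)=\lambda$ has at least $d-1$ distinct solutions. The curve $t(\mathbb T)$ does not lie on a line or circle.

**(C2)** Every pole of $h$ is a pole of $t$, $\tilde t$ or $g$. Some finite critical value of $t$ is not taken at any pole of $g$.

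**(C3)** There are no real $a,b$ such that $|h|\,|at+b|=|\operatorname{Im}t|$ identically on $\mathbb T$.

Condition (C1) involves $T$ only and forces $d\ge2$. For banded $T$ and $H$, it implies (C2). Indeed, all poles then lie in $\{0,\infty\}$, and $t$ has at least $d-1$ finite critical values. At most one of them is taken at $0$ or $\infty$, and it is the only one just when $t=t_0+cz^{\pm2}$, which (C1) excludes. Condition (C3) cannot be omitted (see §6).

In the first of our two cases, (C1) and (C2) may be replaced by a condition at one point.

**(C4)** $h(1)\neq0$, $t'(1)\ne0$, and $z=1$ is the only solution of $t(z)=\tilde t(z)=t(1)$.

## 3. Reduction to a limit operator.

Fix $\varepsilon$ and $\lambda\notin\Sigma$, and put $\Psi=\Phi^{-1}$. Let $H^2$ and $H^2_-$ be the subspaces of $L^2(\mathbb T,\mathbb C^2)$ spanned by the nonnegative and the negative powers of $z$. Let $\Pi_-$ be the projection onto $H^2_-$. On $H^2_-$ define

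$$Mv=\Pi_-\Psi v,\qquad M_Nv=\Pi_-\Psi\,(v+z^{N-1}\sigma\tilde v).\tag{3.1}$$

Since $\tilde D=D$, the winding number of $D$ is zero. The block Toeplitz operator $M$ is therefore Fredholm of index zero [5]. Only the Fourier coefficients of $\Psi$ with index below $-N$ enter $M_N-M$, so $\|M_N-M\|\to0$.

Let $s_1\le s_2\le\cdots$ denote singular values, defined for operators by the min-max principle. The symbol $\asymp$ denotes equality up to factors bounded above and below independently of $N$. The next lemma is an instance of matricial coupling [2].

**LEMMA 1.** *For fixed $k$ and $N\ge k$, we have $s_k(A_N-\lambda I)\asymp s_k(M_N)$.*

*Proof.* Extend the formula for the entries of $A_N-\lambda I$ to all $i,j\in\mathbb Z$, and call the resulting operator $L$. To a sequence $(x_j)$ attach $\xi=\sum x_jz^{j-1}$ and $X=(\xi,z^{N-1}\tilde\xi)^T$. This identifies $\ell^2(\mathbb Z)$ with the subspace $X=z^{N-1}\sigma\tilde X$, on which $L$ is multiplication by $\Phi$. So $L$ and $L^{-1}$ are bounded uniformly in $N$.

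Let $\Pi$ project onto the coordinates $1,\dots,N$, and let $Q=I-\Pi$. The range of $Q$ corresponds isometrically to $H^2_-$ through $X=v+z^{N-1}\sigma\tilde v$. Under this correspondence $QL^{-1}Q$ becomes $M_N$. The identity $L\Pi+Q=L(\Pi+L^{-1}Q)$ reads

$$\big((A_N-\lambda I)\oplus I\big)(I+QL\Pi)=L\,(I\oplus M_N)(I+\Pi L^{-1}Q).$$

The factors $L$, $I+QL\Pi$ and $I+\Pi L^{-1}Q$ are uniformly bounded, and so are their inverses. Adding an identity block of size at least $k$ replaces $s_k$ by $\min(s_k,1)$. Since all the operators are uniformly bounded, the lemma follows. □

**LEMMA 2.** *The eigenvalues of $P_N$ have limiting distribution $\mu$. If $\lambda\notin\Sigma$ and $\liminf s_2(A_N-\lambda I)>0$, then*

$$\frac1N\sum_{k=2}^N\log s_k(A_N-\lambda I)\to U(\lambda).$$

*Proof.* Let $\Phi_N$ be the Fourier series of $\Phi$ truncated to $|n|<N$. In the Fourier basis, $P_N-\lambda I$ is unitarily similar to a direct sum of two kinds of blocks. These are the matrices $\Phi_N(\omega)$ with $\omega^N=1$ and $\operatorname{Im}\omega>0$, and at most two scalars, which are eigenvalues of $\Phi_N(\pm1)$. Since $\Phi_N\to\Phi$ uniformly, the first claim follows. Moreover, for $\lambda\notin\Sigma$ the singular values of $P_N-\lambda I$ eventually lie in a fixed interval of $(0,\infty)$, and the mean of their logarithms tends to $U(\lambda)$.

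Given $\eta>0$, truncate $t$ and $h$ at a large fixed index. This writes $A_N-P_N$ as a matrix of rank bounded in $N$ plus a matrix of norm at most $\eta$. By Weyl's inequalities and the hypothesis on $s_2$, the two means of logarithms differ by $O(\eta)+o(1)$. □

The eigenvalues of $A_N$ stay in a fixed disk, so the functions $N^{-1}\log|\det(A_N-\lambda I)|$ are bounded in $L^2_{\rm loc}$. If they converge almost everywhere, they converge in $L^1_{\rm loc}$. Taking Laplacians then shows that the eigenvalue distributions converge weakly to the measure with the limiting potential.

## 4. Analysis of the limit operator.

We determine $\ker M$ in three steps.

Step 1: Express the kernel through a choice of zeros of $D$, so that its dimension is Galois invariant (Lemma 3).

Step 2: Show that the Galois group leaves at most two classes of choices (Lemmas 4–7).

Step 3: Show that the second class is degenerate exactly when $h+\tilde h=0$ (Lemmas 8 and 9).

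### 4.1. Selections of roots.

Regard $\lambda$ and $\delta=\varepsilon^2$ as indeterminates. Put $\Bbbk=\mathbb C(\lambda)$ and

$$R(z)=\frac{(t-\lambda)(\tilde t-\lambda)}{g}\in\Bbbk(z).$$

We call a point *constant* if it lies in $\mathbb C\cup\{\infty\}$. The poles of $D$ are constant. None of its zeros is constant, because $D$ is monic in $\lambda$. Its zeros are therefore the solutions of $R(z)=\delta$, which we call the *roots*. They are simple, are transcendental over $\Bbbk$, and form $n$ pairs $\{\zeta,\zeta^{-1}\}$.

Let $\mathbb L$ be the field generated by the roots over $\Bbbk(\delta)$, and let $G$ be its Galois group. The group $G$ is transitive on the roots and commutes with inversion.

A *selection* is a set $Z$ containing one root from each pair. Two selections have the *same parity* if they differ in an even number of pairs. For each selection,

$$D=c_Zf_Z\tilde f_Z,\qquad f_Z(z)=\prod_{\zeta\in Z}(1-\zeta z)\Big/\prod_\rho(1-\rho z),\tag{4.1}$$

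where $c_Z\in\mathbb L$ and $\rho$ runs over the poles of $D$ in the unit disk, with multiplicity.

Fix a complex polynomial $q$, with zeros in the open disk, such that $qt$, $q\tilde t$, $qh$ and $q\tilde h$ have no poles there. Let $\mathcal V$ be the space of two-component functions $p/q$ with $p$ polynomial and $\deg p<\deg q$. For any set $Z$ of roots, define

$$\mathcal K(Z)=\{v\in\mathcal V:\ \Psi v\text{ has no pole at a zero of }q\text{ or at a point of }Z\}.$$

At a root, $\Phi$ has rank one. So each $\zeta\in Z$ imposes the single linear condition $\operatorname{adj}\Phi(\zeta)v(\zeta)=0$.

Conjugation by $\operatorname{diag}(1,\varepsilon)$ turns the off-diagonal entries of $\Phi$ into $\tilde h$ and $\delta h$, and it preserves $\mathcal V$. Hence $\dim\mathcal K(Z)$ is the nullity of a linear system over $\mathbb L$, and

$$\dim\mathcal K(\gamma Z)=\dim\mathcal K(Z),\qquad\gamma\in G.\tag{4.2}$$

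A selection is *degenerate* if $\mathcal K(Z)\neq0$.

We now return to complex parameters. Given finitely many nonzero elements of $\mathbb L$, there is a nonzero polynomial $E(\lambda,\delta)$ such that the roots generate an integral extension of $\mathbb C[\lambda,\delta,1/E]$ in which these elements are units. To obtain $E$, clear denominators and multiply by norms. Every complex point with $E\neq0$ extends to a homomorphism of this ring into $\mathbb C$. We choose the following elements:

- $\delta$, the $c_Z$, the roots, their differences, and the values $q(\zeta)$;
- a nonzero minor of maximal size in each of the above linear systems;
- all nonzero differences of the logarithmic derivatives $\ell_\zeta=\zeta^{-1}\partial_\lambda\zeta$.

Call $(\lambda,\varepsilon)$ *regular* if $E(\lambda,\varepsilon^2)\neq0$. At a regular point, (4.1) identifies the $2n$ simple zeros of $D$ with the roots. The poles of $D$ keep their orders, and every $\dim\mathcal K(Z)$ is unchanged.

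Call $\varepsilon$ *admissible* if $E(\cdot,\varepsilon^2)\not\equiv0$. All but finitely many $\varepsilon$ are admissible. For each admissible $\varepsilon$, all but finitely many $\lambda$ give regular points.

**LEMMA 3.** *At a regular point with $\lambda\notin\Sigma$, let $Z_{\rm in}$ consist of the roots in the unit disk. Then $\ker M=\mathcal K(Z_{\rm in})$. For admissible $\varepsilon$ and large $|\lambda|$, the selection $Z_{\rm in}$ is nondegenerate.*

*Proof.* The equation $Mv=0$ means that $\Psi v\in H^2$. Then $qv=q\Phi\Psi v\in H^2$, and together with $v\in H^2_-$ this gives $v\in\mathcal V$. For $v\in\mathcal V$, the poles of $\Psi v$ in the disk lie among the zeros of $q$ and the points of $Z_{\rm in}$. This proves the first claim. The second holds because $-\lambda M\to I$ as $\lambda\to\infty$. □

### 4.2. The Galois group.

In Lemmas 4–6 we assume (C1)–(C3). By (C1), the monodromy group of $t$ is transitive and generated by transpositions, so it is $S_d$. Hence no field lies strictly between $\mathbb C(t)$ and $\mathbb C(z)$. If $\tilde t$ belonged to $\mathbb C(t)$, it would be a Möbius function of $t$, and $t(\mathbb T)$ would lie on a line or circle. Therefore

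$$\mathbb C(t,\tilde t)=\mathbb C(z).\tag{4.3}$$

Expand the roots in Puiseux series in $\delta$ over the algebraic closure $\bar\Bbbk$. At $\delta=0$ they reduce to the zeros of $R$. These are the $d$ zeros of $t-\lambda$, their reciprocals, and possibly some poles of $g$. The first $2d$ are simple and nonconstant. They are also distinct, since a common zero of $t-\lambda$ and $\tilde t-\lambda$ would be a zero of $t-\tilde t$, hence constant.

Let $\mathcal T$ be the set of $d$ roots that reduce to zeros of $t-\lambda$. For roots $\zeta'\ne\zeta^{\pm1}$, the *swap* $[\zeta,\zeta']$ is the permutation $(\zeta\ \zeta')(\zeta^{-1}\ \zeta'^{-1})$.

**LEMMA 4.** *The group $G$ contains $[\zeta,\zeta']$ for all distinct $\zeta,\zeta'\in\mathcal T$.*

*Proof.* Take a loop in the $\lambda$-plane that avoids the finitely many values at which zeros of $R$ collide or cancel against poles. For small fixed $\delta$, continuation along this loop gives an element of $G$. It permutes $\mathcal T$ as the monodromy of $t$ does, and all of $S_d$ arises in this way.

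Near a constant zero $\rho$ of order $m$, we have $R=y^m(c_\rho(\lambda)+O(y))$ in a local coordinate $y$. The polynomial $c_\rho$ can vanish only at $t(\rho)$ and $t(1/\rho)$. The roots near $\rho$ satisfy $y\sim(\delta/c_\rho(\lambda))^{1/m}$. They return to their places if the loop does not wind around a zero of $c_\rho$.

Both $\rho$ and $1/\rho$ are poles of $g$. So a small loop around the critical value in (C2), joined to the base point by a path, yields a single swap within $\mathcal T$. Conjugation by the other loops yields the rest. □

**LEMMA 5.** *Suppose that the roots are partitioned into blocks which are permuted by $G$ and by inversion. If one block contains $\mathcal T$, there is no other block.*

*Proof.* Suppose that there are several blocks. By the Galois correspondence and Lüroth's theorem, $R=\phi\circ\psi$ with $\phi,\psi\in\Bbbk(z)$ and $\deg\phi\ge2$, where the blocks are the level sets of $\psi$ on the roots. Thus $\psi$ is constant on $\mathcal T$ and on $\mathcal T^{-1}$. Setting $\delta=0$, we see that $\psi$ takes one value $p$ at all zeros of $t-\lambda$, and one value $p'$ at all zeros of $\tilde t-\lambda$.

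Work over $\bar\Bbbk$, and call a fiber of $\psi$ constant if all its points are constant. We claim that there is at most one constant fiber. If there were two, a Möbius transformation of $\psi$ would have constant zeros and poles. We could then replace $\psi$ by some $\psi_0\in\mathbb C(z)$. For complex $z,w$ outside a finite set, $\psi_0(z)=\psi_0(w)$ implies $R(z)=R(w)$. Comparing powers of $\lambda$ gives

$$\{t(z),\tilde t(z)\}=\{t(w),\tilde t(w)\},$$

and so $w=z^{\pm1}$ by (4.3). Hence $\psi_0$ is a Möbius function of $z$ or of $z+1/z$. It cannot take the same value at two zeros of $t-\lambda$, because these are distinct and not reciprocal. This proves the claim.

The poles of $R$ are constant, so the fiber over any pole of $\phi$ is constant. Therefore $\phi$ has only one pole, and no fiber over a zero of $\phi$ is constant. It follows that the zeros of $\phi$ are $p$ and $p'$. They are simple, because the corresponding zeros of $R$ are simple. Thus $\deg\phi=2$ and $p\ne p'$.

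Normalize $\psi$ so that $R=c\,\psi(1-\psi)$, with $p=0$ and $p'=1$. From $\tilde R=R$ we get $\tilde\psi=\psi$ or $\tilde\psi=1-\psi$. The first is impossible because $p\neq p'$. The quotient $\psi/(t-\lambda)$ has only constant zeros and poles, so $\psi=c'(t-\lambda)f$ with $c'\in\bar\Bbbk$ and $f\in\mathbb C(z)$.

The identity $\psi+\tilde\psi=1$ now says that

$$(tf+\tilde t\tilde f)-\lambda(f+\tilde f)$$

is independent of $z$. Both brackets are therefore complex constants, say $b$ and $-a$, and $f=(a\tilde t+b)/(t-\tilde t)$. Since $R=c\psi\tilde\psi$, the function $gf\tilde f$ is constant. After rescaling $(a,b)$, we obtain

$$|h|^2\big(a^2|t|^2+2ab\operatorname{Re}t+b^2\big)=(\operatorname{Im}t)^2\quad\text{on }\mathbb T.$$

Taking imaginary parts and using (C1), we find that $a^2$, $ab$ and $b^2$ are real. So $a$ and $b$ are both real or both imaginary, and the sign of the right side excludes the latter. This contradicts (C3). □

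**LEMMA 6.** *The group $G$ contains every permutation that inverts an even number of pairs and fixes the others. Consequently, either no selection is degenerate, or the degenerate selections form one parity class. In the second case $n\ge3$.*

*Proof.* The swaps in $G$ generate a normal subgroup, whose orbits are permuted by $G$ and by inversion. By Lemma 4, one orbit contains $\mathcal T$. By Lemma 5, the subgroup is transitive.

Join two pairs by an edge when a swap in $G$ exchanges them, and choose a spanning tree of this connected graph. Choosing one root at a time along the tree gives a selection $Z$ preserved by the swaps of the tree. These swaps generate all permutations of $Z$.

By transitivity, some swap in $G$ does not preserve $Z$. It has the form $[\zeta,\zeta'^{-1}]$ with $\zeta,\zeta'\in Z$. Its product with $[\zeta,\zeta']$ inverts exactly two pairs, and the conjugates of this product generate all even inversions.

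The alternative now follows from (4.2) and Lemma 3. In the second case $G$ preserves parity. If $n=2$, then $\mathcal T$ is a selection with parity class $\{\mathcal T,\mathcal T^{-1}\}$, and this partition contradicts Lemma 5. Since $n\geq d\ge2$, we conclude that $n\ge3$. □

**LEMMA 7.** *Under (C3) and (C4) alone, no selection is degenerate.*

*Proof.* Put $\tau=t-t(1)$ and $\lambda'=\lambda-t(1)$. Then

$$F:=R(z)-R(1)=\Big(\frac1g-\frac1{g(1)}\Big)\lambda'^2-\frac{\tau+\tilde\tau}{g}\,\lambda'+\frac{\tau\tilde\tau}{g}.$$

At a constant zero of $F$ all three coefficients vanish, so $\tau=\tilde\tau=0$ and hence $z=1$. This zero has even order because $\tilde F=F$. Its order is exactly two because $t'(1)\ne0$.

Suppose that a nonconstant zero $\zeta(\lambda)$ is multiple. Differentiating $F(\zeta(\lambda),\lambda)=0$ gives $\partial_\lambda F=0$ at $\zeta$. So the discriminant of the quadratic vanishes at a nonconstant point, and therefore identically. This means that $(t-\tilde t)^2=-4g\tau\tilde\tau/g(1)$, contrary to (C3).

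The local monodromy around $\delta=R(1)$ thus exchanges the two reciprocal roots near $z=1$ and fixes all others. By transitivity, $G$ can invert each pair separately. So $G$ is transitive on selections, and (4.2) and Lemma 3 complete the proof. □

### 4.3. The degenerate class.

If $h+\tilde h=0$, then $h(\pm1)=0$ and $D(\pm1)=(t(\pm1)-\lambda)^2$. For $\lambda\notin\Sigma$ we may therefore define the sign

$$\chi(\lambda)=\frac{t(1)-\lambda}{t(-1)-\lambda}\,\exp\Big(\frac12\int_0^\pi d\log D(e^{i\theta})\Big)\in\{1,-1\}.\tag{4.4}$$

This is the Pfaffian invariant of [10], [16]. It is locally constant in $(\lambda,\varepsilon)$ and equals $1$ for large $|\lambda|$. At $\varepsilon=0$ it equals $(-1)^{\operatorname{wind}(t-\lambda)}$, as one sees by writing $t-\lambda$ as a power of $z$ times an exponential.

Under (C1), odd winding numbers do occur. By (4.3), $t$ is injective on $\mathbb T$ outside a finite set. The winding number therefore jumps by one across a generic point of $t(\mathbb T)$.

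**LEMMA 8.** *Assume (C1)–(C3) and $h+\tilde h=0$. Then the degenerate selections form one parity class. At a regular point with $\lambda\notin\Sigma$, the selection $Z_{\rm in}$ is degenerate exactly when $\chi(\lambda)=-1$.*

*Proof.* With $\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, the symbol

$$S=\Omega\Psi=\frac1D\begin{bmatrix}-\varepsilon h&t-\lambda\\ \lambda-\tilde t&-\varepsilon h\end{bmatrix}$$

satisfies $\tilde S^T=-S$. So $\Omega M$ has a skew-symmetric matrix.

Among skew-symmetric Fredholm operators, the parity of the kernel dimension is locally constant (compare [1]). Indeed, eliminating a complement of the kernel reduces any nearby operator to a skew-symmetric matrix whose size is the original kernel dimension. The rank of that matrix is even.

At $\varepsilon=0$, the operator $M$ is the direct sum of two scalar Toeplitz operators with opposite winding numbers. Thus $\dim\ker M=|\operatorname{wind}(t-\lambda)|$. Choosing $\lambda$ with odd winding number, we obtain $\ker M\ne0$ on an open set of $(\lambda,\varepsilon)$. This set contains regular points, so a degenerate selection exists. Lemma 6 gives the first claim.

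For any selection put

$$\chi_Z=\frac{(t(1)-\lambda)f_Z(-1)}{(t(-1)-\lambda)f_Z(1)}.$$

By (4.1), $\chi_Z^2=1$. Replacing $\zeta$ by $\zeta^{-1}$ changes the sign of $(1+\zeta)/(1-\zeta)$, so $\chi_Z$ distinguishes the two parity classes. For $Z=Z_{\rm in}$, the function $f_Z$ has no zeros or poles in the closed disk. The exponential in (4.4) then equals $f_Z(-1)/f_Z(1)$, and so $\chi_Z=\chi(\lambda)$. Large $|\lambda|$ shows that the nondegenerate class is the one with $\chi_Z=1$. □

**LEMMA 9.** *Assume (C1)–(C3). If some selection is degenerate, then $h+\tilde h=0$.*

*Proof.* Put $h_e=h+\tilde h$. Let $\rho$ be any point of the disk that is a pole of $t$, $\tilde t$ or $g$. Fix an admissible $\varepsilon$ for which the leading terms of the two summands in

$$\Delta=\tfrac14(t-\tilde t)^2+\varepsilon^2g$$

do not cancel at any such $\rho$.

Let $\zeta\to\rho$, and let $\lambda$ be the larger in modulus of the two numbers $\frac12(t+\tilde t)(\zeta)\pm\sqrt{\Delta(\zeta)}$. Then $D(\zeta)=0$ and $|\lambda|^2\ge\frac14|t+\tilde t|^2+|\Delta|$ at $\zeta$. Also $|h|,|\tilde h|\le|h_e|+|g|^{1/2}$, since $h$ and $\tilde h$ have sum $h_e$ and product $g$. Hence, at $\zeta$,

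$$|t|+|\tilde t|+|g|^{1/2}=O(|\lambda|),\qquad \|\Phi\|=O(|\lambda|+|h_e|),\qquad\lambda\to\infty.\tag{4.5}$$

By Lemma 3, $Z_{\rm in}$ is nondegenerate. By Lemma 6, the selection $Z'$ obtained by replacing $\zeta$ with $1/\zeta$ is degenerate. Take $0\ne v\in\mathcal K(Z')$.

Write $\Phi+\lambda I=\Theta_-+\Theta_+$, splitting the negative from the nonnegative powers of $z$. A matrix function close to $I$ in the Wiener algebra has a canonical factorization [6]. For large $|\lambda|$ this gives

$$\Phi=-\lambda F_-F_+,\qquad F_\pm=I-\Theta_\pm/\lambda+O(|\lambda|^{-2})$$

in the Wiener norm. Here $F_+^{\pm1}$ are analytic inside $\mathbb T$, and $F_-^{\pm1}$ are analytic outside $\mathbb T$, including at infinity.

The function $F_-^{-1}v=-\lambda F_+\Psi v$ lies in $H^2_-$. It extends to the disk with at most a simple pole, at $\zeta$. So it equals $\mathbf c/(z-\zeta)$ for some $\mathbf c\neq0$. The vector $\mathbf y=F_+(\zeta)^{-1}\mathbf c$ is proportional to the residue of $\Psi v$ at $\zeta$. It therefore spans $\ker\Phi(\zeta)$, which is the range of the rank-one matrix $\operatorname{adj}\Phi(\zeta)$.

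Furthermore, $v(1/\zeta)$ is a nonzero multiple of $Y\mathbf y$, where $Y=F_-(1/\zeta)F_+(\zeta)$. Since $\Psi v$ has no pole at $1/\zeta$ and $\tilde\Phi=\sigma\Phi\sigma$, we get $\operatorname{adj}\Phi(\zeta)\,\sigma Y\mathbf y=0$. Equivalently,

$$\operatorname{tr}\big(\sigma Y\operatorname{adj}\Phi(\zeta)\big)=0.\tag{4.6}$$

Now $\Theta_+(\zeta)+\Theta_-(1/\zeta)=\alpha I+\varepsilon\beta\sigma$, where

$$\alpha=t_0+\sum_{k\ge1}(t_k+t_{-k})\zeta^k,\qquad \beta=h_0+\sum_{k\ge1}(h_k+h_{-k})\zeta^k$$

are bounded. So $Y=(1-\alpha/\lambda)I-(\varepsilon\beta/\lambda)\sigma+O(|\lambda|^{-2})$. We also have $\operatorname{tr}(\sigma\operatorname{adj}\Phi)=-\varepsilon h_e$ and $\operatorname{tr}\operatorname{adj}\Phi=t+\tilde t-2\lambda$. With (4.5), equation (4.6) becomes

$$\Big(1-\frac\alpha\lambda\Big)h_e+\beta\,\frac{t+\tilde t-2\lambda}{\lambda}=O\Big(\frac1{|\lambda|}+\frac{|h_e|}{|\lambda|^2}\Big)\quad\text{at }\zeta.\tag{4.7}$$

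The second term on the left is bounded by (4.5), so $h_e$ is bounded near $\rho$. By (C2), every pole of $h_e$ in the disk would be such a point $\rho$. Since $\tilde h_e=h_e$, the function $h_e$ has no poles at all. Thus $h_e=2h_0$ and $\beta=h_0$.

Equation (4.7) now reduces to $h_0(t+\tilde t-2\alpha)=O(1)$ near every $\rho$. By (C1), $t+\tilde t$ is not constant, so it has a pole at some $\rho$. Hence $h_0=0$. □

## 5. Spectral properties of $A_N$.

**THEOREM 1.** *Assume (C3). Assume also either that (C1) and (C2) hold and $h+\tilde h\neq0$, or that (C4) holds. Then, for all but finitely many $\varepsilon\in\mathbb C$:*

*(a) $\limsup_N\|(A_N-\lambda I)^{-1}\|<\infty$ for all but finitely many $\lambda\notin\Sigma$;*

*(b) the eigenvalues of $A_N$ have the same limiting distribution $\mu$ as those of $P_N$.*

*Proof.* By Lemma 9 or Lemma 7, no selection is degenerate. Let $\varepsilon$ be admissible. At a regular point with $\lambda\notin\Sigma$, Lemma 3 gives $\ker M=0$. Since $M$ has index zero, it is invertible, and Lemma 1 gives (a). By Lemma 2, $N^{-1}\log|\det(A_N-\lambda I)|\to U(\lambda)$ almost everywhere. This gives (b). □

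For $\lambda\notin\Sigma$, let $r(\lambda)<1$ be the largest modulus of a zero of $D$ in the unit disk.

**THEOREM 2.** *Assume (C1)–(C3) and $h+\tilde h=0$. Then, for all but finitely many $\varepsilon\in\mathbb C$:*

*(a) $\limsup_N\|(A_N-\lambda I)^{-1}\|<\infty$ for all but finitely many $\lambda\notin\Sigma$ with $\chi(\lambda)=1$;*

*(b) for almost every $\lambda\notin\Sigma$ with $\chi(\lambda)=-1$, and for large $N$,*

$$s_1(A_N-\lambda I)\asymp r(\lambda)^N,\qquad s_2(A_N-\lambda I)\asymp1;$$

*(c) the eigenvalues of $A_N$ have a limiting distribution $\nu$, whose potential is almost everywhere*

$$U(\lambda)+\tfrac12\big(1-\chi(\lambda)\big)\log r(\lambda).\tag{5.1}$$

*We have $\nu\ne\mu$ exactly when $\chi$ takes the value $-1$. This happens whenever $|\varepsilon|$ is small enough.*

*Proof.* Let $\varepsilon$ be admissible. Part (a) follows from Lemmas 1, 3 and 8.

For (b), we first show that the roots in the disk have distinct moduli for almost every $\lambda$. Differentiating $R(\zeta)=\delta$ shows that $\ell_\zeta\ne0$, because $\partial_\lambda R=(2\lambda-t-\tilde t)/g$ does not vanish at a root. Let $\zeta,\zeta'$ belong to different pairs. By Lemmas 6 and 8 we have $n\ge3$, so some element of $G$ fixes $\zeta$ and inverts $\zeta'$. Since $G$ commutes with $\partial_\lambda$, the equality $\ell_\zeta=\ell_{\zeta'}$ would imply $\ell_\zeta=-\ell_{\zeta'}$, which is impossible. Thus $\zeta/\zeta'$ has nonzero derivative at regular points, and $|\zeta|=|\zeta'|$ only on a null set.

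Now take a regular point with $\chi(\lambda)=-1$ and $Z_{\rm in}=\{z_1,\dots,z_n\}$, where $|z_1|>|z_j|$ for $j>1$. Since $g=-h^2$, the order of $D$ at any pole of $\Phi$ is at least that of each entry. The only poles of $\Psi$ are therefore the roots. Let $\Psi_j$ be the residue at $z_j$. From (3.1),

$$M_N=M+\sum_jz_j^{N-1}B_j,\qquad B_jv=\frac{\Psi_j\sigma v(1/z_j)}{z-z_j}.\tag{5.2}$$

Put $Z_0=Z_{\rm in}\setminus\{z_1\}$. By Lemma 8, $Z_{\rm in}$ is degenerate and $Z'=Z_0\cup\{1/z_1\}$ is not. A single linear condition reduces $\mathcal K(Z_0)$ to $\mathcal K(Z')=0$. Hence

$$\mathcal K(Z_0)=\mathcal K(Z_{\rm in})=\ker M=\mathbb Cv$$

for some $v\ne0$, and $\Psi v$ has a pole at $1/z_1$. The residue of $\Psi$ there is a nonzero multiple of $\sigma\Psi_1\sigma$. So $B_1v=\mathbf y/(z-z_1)$ with $0\neq\mathbf y\in\ker\Phi(z_1)$.

We claim that $B_1v$ is not in the range of $M$. If $Mw=B_1v$, then $\Psi w-\mathbf y/(z-z_1)\in H^2$. Multiplying by $q\Phi$ and using $\Phi(z_1)\mathbf y=0$, we get $qw\in H^2$. Thus $w\in\mathcal K(Z_0)=\ker M$, which contradicts $B_1v\neq0$.

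Let $v_*$ span the orthogonal complement of the range of $M$, so that $\langle B_1v,v_*\rangle\ne0$. For large $N$, the block of $M_N$ from $v^\perp$ to the range of $M$ is uniformly invertible. Eliminate it. By (5.2), what remains is a fixed nonzero multiple of the scalar

$$\sum_jz_j^{N-1}\langle B_jv,v_*\rangle+O(|z_1|^{2N}),$$

whose modulus is $\asymp|z_1|^N$. Hence $s_1(M_N)\asymp r(\lambda)^N$ and $s_2(M_N)\asymp1$. Lemma 1 gives (b).

Part (c) follows from (a), (b) and Lemma 2. The correction in (5.1) is negative on the open set where $\chi=-1$. For small $|\varepsilon|$, this set contains a point around which $t$ has odd winding number. □

These theorems also describe the preconditioned system. For $\lambda\notin\Sigma$, the matrix $P_N-\lambda I$ is the preconditioner of $A_N-\lambda I$, and it has bounded norm and bounded inverse for large $N$. In the setting of Theorem 1, the assumption of Ku and Kuo therefore keeps the outliers away from zero, for all but finitely many values of the diagonal entry $t_0$. In the setting of Theorem 2(b), their assumption holds, but the preconditioned matrix has an exponentially small singular value.

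## 6. Test problems.

The following examples are checked by hand.

**Test Problem 1.** *A Jordan block.* Let $t=z$ and $h=1$, so that $A_N$ is the shift matrix plus $\varepsilon J$. Conditions (C3) and (C4) hold. At $\varepsilon=0$ all eigenvalues are zero. For all but finitely many $\varepsilon\in(0,1)$, they are distributed as $\cos\theta\pm\sqrt{\varepsilon^2-\sin^2\theta}$. These values fill the circle of radius $\sqrt{1-\varepsilon^2}$ and the two segments $\pm[1-\varepsilon,1+\varepsilon]$.

**Test Problem 2.** *The third test problem of* [14]. Here

$$t=\frac{1-0.9z}{(1+0.5z)(1+0.8z)},\qquad h=\frac{1+0.5z}{1-0.7z}.$$

Since $d=2$, the first part of (C1) is automatic. The critical points of $t$ are the zeros of $0.36z^2-0.8z-2.2$, approximately $3.82$ and $-1.60$. This set is not invariant under inversion, so $\tilde t$ is not a Möbius function of $t$, and (C1) holds. The poles of $g$ are $0.7^{\pm1}$, which gives (C2). Finally, $h(\pm1)\ne0$ and $t(1)\ne t(-1)$, so the identity in (C3) would force $a=b=0$. Theorem 1 applies, although $T$ is triangular and has only one eigenvalue.

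**Test Problem 3.** *Both cases for one Toeplitz matrix.* Let $t=2z+z^{-1}$, whose curve is an ellipse, and let $h=z^2-z^{-2}+c$ with $c$ real. Conditions (C1) and (C2) hold. For $c\ne0$, condition (C3) follows as in Test Problem 2. For $c=0$, it holds because $h(i)=0$ while $t(i)$ is not real. So Theorem 1 applies for every $c\neq0$, and Theorem 2 applies for $c=0$. In the latter case $\chi(0)=-1$ for small $\varepsilon$, and $\nu\neq\mu$.

**Test Problem 4.** *Necessity of* (C3). Let $t=z^2+z/2$ and $h=t-\tilde t$. Then (C1) and (C2) hold, but (C3) fails. Let $T_s$ and $T_a$ be the symmetric and skew-symmetric parts of $T$. The matrix $J$ commutes with $T_s$ and anticommutes with $T_a$. With $\tanh2\tau=2\varepsilon$ we obtain

$$A_N=T_s+(I+2\varepsilon J)T_a=e^{\tau J}\big(T_s+\sqrt{1-4\varepsilon^2}\,T_a\big)e^{-\tau J}.$$

For small $\varepsilon$ and $\lambda$, the symbol of the Toeplitz matrix in the middle winds twice around $\lambda$. The inverses of $A_N-\lambda I$ are therefore not uniformly bounded [5], although $\chi(\lambda)=1$. Here the full winding number survives.

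## 7. Conclusion.

Under (C1)–(C3), and for all but finitely many $\varepsilon$, a Hankel term removes the winding number obstruction unless it is skew-centrosymmetric. In that case it reduces the obstruction to a sign. The limiting eigenvalue distribution is that of the Ku–Kuo preconditioner in the first case and is given by (5.1) in the second. The exceptional values of $\varepsilon$ are confined to the zeros of a polynomial, which we have not computed for particular pairs $(t,h)$. We have also not classified the family excluded by (C3), or determined how far (C1) and (C2) can be weakened beyond (C4).

## REFERENCES

[1] M. F. Atiyah and I. M. Singer, *Index theory for skew-adjoint Fredholm operators*, Publ. Math. IHÉS, 37 (1969), pp. 5–26.

[2] H. Bart, I. Gohberg, and M. A. Kaashoek, *The coupling method for solving integral equations*, Oper. Theory Adv. Appl., 12 (1984), pp. 39–73.

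[3] A. Basak, E. Paquette, and O. Zeitouni, *Spectrum of random perturbations of Toeplitz matrices with finite symbols*, Trans. Amer. Math. Soc., 373 (2020), pp. 4999–5023.

[4] E. Basor and K. E. Morrison, *Determinant formulas for finite Toeplitz plus Hankel matrices with rational symbols*, arXiv:2506.16613, 2025.

[5] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, New York, 1999.

[6] K. Clancey and I. Gohberg, *Factorization of Matrix Functions and Singular Integral Operators*, Birkhäuser, Basel, 1981.

[7] K. M. Day, *Toeplitz matrices generated by the Laurent series expansion of an arbitrary rational function*, Trans. Amer. Math. Soc., 206 (1975), pp. 224–245.

[8] S. Delvaux, *Equilibrium problem for the eigenvalues of banded block Toeplitz matrices*, Math. Nachr., 285 (2012), pp. 1935–1962.

[9] J. Harris, *Galois groups of enumerative problems*, Duke Math. J., 46 (1979), pp. 685–724.

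[10] S. Kaneshiro and R. Peters, *Wiener-Hopf factorization and non-Hermitian topology for Amoeba formulation in one-dimensional multiband systems*, arXiv:2511.11349, 2025.

[11] K. Kawabata, N. Okuma, and M. Sato, *Non-Bloch band theory of non-Hermitian Hamiltonians in the symplectic class*, Phys. Rev. B, 101 (2020), 195147.

[12] L. Koekenbier and H. Schulz-Baldes, *Local perturbations of block Toeplitz matrices*, arXiv:2506.12757, 2025.

[13] ——, *Asymptotic spectra of singular block Toeplitz matrices*, arXiv:2612.01216, 2026.

[14] T.-K. Ku and C.-C. J. Kuo, *Preconditioned iterative methods for solving Toeplitz-plus-Hankel systems*, USC-SIPI Report 181, June 1991.

[15] L. Li, C. H. Lee, S. Mu, and J. Gong, *Critical non-Hermitian skin effect*, Nature Commun., 11 (2020), 5491.

[16] N. Okuma, K. Kawabata, K. Shiozaki, and M. Sato, *Topological origin of non-Hermitian skin effects*, Phys. Rev. Lett., 124 (2020), 086801.

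[17] P. Schmidt and F. Spitzer, *The Toeplitz matrices of an arbitrary Laurent polynomial*, Math. Scand., 8 (1960), pp. 15–38.

[18] H. Widom, *Asymptotic behavior of block Toeplitz matrices and determinants*, Adv. Math., 13 (1974), pp. 284–322.
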